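# Adversarially Trained Linear Transformers Are Optimal Robust In-Context Learners for Gaussian Mixtures with Task-Dependent Means and Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust foundation model is useful only if its robustness carries over to tasks that differ from one another. Kumano (2026) proved that a linear transformer, adversarially pretrained on $T$ tasks and given $N$ clean demonstrations, approaches the robust Bayes error at rate $T^{-1/2}+N^{-1}$. That theorem requires all tasks to be rotations of a single Gaussian mixture, and task-dependent means and covariances were left open. We settle this case without changing the architecture or the training objective. For any distribution over well-conditioned Gaussian mixtures in $\mathbb R^d$ with bounded means, adversarial training of $p$ parameters gives excess robust error $O(d/N)+\widetilde O(p/T)$. For the logistic loss, $O(\log N\log\log N)$ layers with four parameters each suffice in every dimension. The term $d/N$ is optimal, and no fixed depth suffices. Under the hypotheses of the earlier theorem, we also improve its rate to $T^{-1}+N^{-1}$.

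## 1 Introduction

Adversarial training protects a classifier against small input perturbations, but it is expensive to repeat for each new task. In-context learning suggests a way to pay only once: a transformer is adversarially pretrained, frozen, and then adapted through clean demonstrations in its prompt.

Kumano (2026) showed that this scheme can be asymptotically optimal for Gaussian mixtures. In that work, one mean and one covariance are fixed, and each task is a rotation of this pair. The optimal robust classifier is a ridge-regularized discriminant, and rotations change neither its regularization level nor the covariance spectrum. The transformer can therefore store both in its weights.

When means and covariances vary, the regularization level is the root of a nonlinear equation that changes with the task. The model has a single head, no nonlinear activation, and no spare embedding coordinates. *Can such a model solve this equation in context, and does adversarial training select a model that does?*

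We answer both questions affirmatively. In summary, we prove the following:

- One linear transformer of polylogarithmic depth has excess robust error $O(d/N)$ on all bounded, well-conditioned Gaussian mixtures simultaneously (Theorem 3.2).
- For every distribution over these tasks, adversarial training attains this rate up to a term $\widetilde O(p/T)$ (Theorem 3.4).
- In the setting of Kumano (2026), the rate $T^{-1/2}+N^{-1}$ improves to $T^{-1}+N^{-1}$ (Theorem 3.5).
- The depth must grow even if only the length of the mean varies, and no learner improves on $d/N$ (Theorem 3.6).

## 2 Related Work

**Robust Gaussian classification.** Bhagoji et al. (2019) and Dan et al. (2020) characterized the robust Bayes classifier. Dan et al. also obtained the minimax order $d/N$, using a plug-in estimator that solves a convex program. We show that adversarial pretraining makes a linear transformer attain the same order.

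**In-context learning.** Shen et al. (2024) and Frei and Vardi (2024) analyzed one-layer models on Gaussian mixtures without an adversary. Multilayer linear transformers can precondition their inputs and solve least squares rapidly (von Oswald et al., 2023; Vladymyrov et al., 2024). We use their preconditioning layer and the four-parameter layers of the latter paper. Wider nonlinear transformers can select a ridge parameter from a finite list (Bai et al., 2023). Barnfield et al. (2026) handled task-dependent spiked covariances in regression by adding cross-attention. Gai et al. (2026) represented every Gram polynomial at optimal depth, using additional heads and feature blocks. Neither resource is available here.

**Adversarial robustness of in-context learning.** Kumano et al. (2026) bounded the expected robust margin of a one-layer model. The closest work is Kumano (2026), with which we compare in Section 3.5.

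**Techniques.** Computing with few registers through limits of programs is an idea from algebraic complexity (Bringmann et al., 2018) and narrow networks (Kidger and Lyons, 2020). Our product rule is related to the radial brackets of Gai et al. (2026). The flow we use is familiar from ensemble Kalman filtering (Bergemann and Reich, 2010), and Gaussian-regularized sinc kernels come from sampling theory (Qian, 2003). The statistical analysis combines offset symmetrization (Liang et al., 2015), sign-pattern counting (Goldberg and Jerrum, 1995), and standard localization.

## 3 Theoretical Results

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_\Sigma^2:=v^\top\Sigma v$. The standard normal distribution function is $\Phi$. The perturbation radius is $\rho\ge0$, which is $\epsilon\sqrt d$ in Kumano (2026). Unless stated otherwise, constants $c,C>0$ depend only on $\rho$, the loss $\mathcal L$, and the number $\kappa$ below. In particular, they do not depend on $d$. We write $X\lesssim_{\mathbb P}a$ if $X/a$ is bounded in probability uniformly in $T$ and $N$.

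### 3.1 Problem Setting

**Task distribution.** A task is a pair $\nu=(\mu,\Sigma)$. A sample from it has a uniform label $y\in\{\pm1\}$ and input $x=ya$, where $a\sim\mathcal N(\mu,\Sigma)$ is independent of $y$. For $\kappa\ge1$, define

$$\mathcal P_\kappa:=\{(\mu,\Sigma):\ \kappa^{-1}I\preceq\Sigma\preceq\kappa I,\ \ \rho+\kappa^{-1}\le\|\mu\|\le\kappa\}.$$

The $T$ pretraining tasks and the test task are drawn independently from a distribution $\Pi$. Each comes with $N$ demonstrations and one query, all independent given the task. The setting of Kumano (2026) is the case in which $\Pi$ is the law of $(U\mu,U\Sigma U^\top)$ for a Haar-distributed orthogonal matrix $U$. Every instance of that setting is supported on some $\mathcal P_\kappa$.

**Linear transformer.** The matrix $Z^{(0)}\in\mathbb R^{(d+1)\times(N+1)}$ has columns $(x_1,y_1),\dots,(x_N,y_N),(z,0)$, where $z$ is the possibly perturbed query. With parameters $\Theta=(P_\ell,Q_\ell)_{\ell\le L}$,

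$$Z^{(\ell)}=Z^{(\ell-1)}+\tfrac1NP_\ell Z^{(\ell-1)}\operatorname{diag}(I_N,0)\,Z^{(\ell-1)\top}Q_\ell Z^{(\ell-1)}.$$

The prediction $f_\Theta(z)$ is the bottom-right entry of $Z^{(L)}$. We call $\Theta$ *block-scalar* if all its matrices are linear combinations of $E_x:=\operatorname{diag}(I_d,0)$ and $E_y:=I_{d+1}-E_x$.

**Effective weight.** Let $\hat\nu=(\hat\mu,\hat\Sigma)$ be the empirical mean and covariance of the vectors $y_nx_n$. The Gram matrix of the demonstrations, divided by $N$, is

$$G=\begin{bmatrix}\hat\Sigma+\hat\mu\hat\mu^\top&\hat\mu\\ \hat\mu^\top&1\end{bmatrix}.$$

We have $Z^{(\ell)}=A_\ell Z^{(0)}$, where $A_0=I$ and $A_\ell=(I+P_\ell A_{\ell-1}GA_{\ell-1}^\top Q_\ell)A_{\ell-1}$. Hence $f_\Theta(z)=\theta_\Theta(\hat\nu)^\top z$ for a polynomial map $\theta_\Theta$. By induction, its degree is at most $(3^L-1)/2$ in $G$ and at most $3^L-1$ in $\Theta$.

**Training objective.** Let $(x^{(i)},y^{(i)})$ be the query pair of pretraining task $i$, and let $f_\Theta^{(i)}$ use the demonstrations of that task. The adversarial empirical risk is

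$$\mathcal R(\Theta):=\frac1T\sum_{i=1}^T\max_{\|\Delta\|\le\rho}\mathcal L\big(y^{(i)}f^{(i)}_\Theta(x^{(i)}+\Delta)\big).$$

**Taskwise excess error.** The robust error of a predictor $g$ on task $\nu$ is $\mathbb P(\inf_{\|\Delta\|\le\rho}y\,g(x+\Delta)\le0)$. Its infimum over measurable predictors is the robust Bayes error. We denote the difference by $\operatorname{Ex}_\nu(g)$.

**Bayes classifier.** We use the following known facts (Bhagoji et al., 2019; Dan et al., 2020; in this form, Kumano, 2026, Lemmas B.3 and B.4). If $\|\mu\|>\rho$, there is a unique $\tau\ge0$ such that

$$h_\nu:=(\Sigma+\tau I)^{-1}\mu\qquad\text{satisfies}\qquad\tau\|h_\nu\|=\rho. \tag{1}$$

A linear predictor with weight $v\ne0$ has robust error $\Phi(-(\mu^\top v-\rho\|v\|)/\|v\|_\Sigma)$. The weight $h_\nu$ attains the robust Bayes error, which is $\Phi(-\gamma_\nu)$ with $\gamma_\nu:=\|h_\nu\|_\Sigma$.

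**Assumption 3.1.**

- (a) $\Pi$ is a Borel probability measure on $\mathcal P_\kappa$.
- (b) The loss $\mathcal L:\mathbb R\to[0,\infty)$ is twice differentiable, $\mathcal L'<0<\mathcal L''$, and both derivatives are bounded.
- (c) Let $K:=3+\lceil\log(1+N/d)\rceil$, and let $C_0$ be a sufficiently large constant. Then $L\ge C_0K\log K$ if $\mathcal L$ is the logistic loss, and $L\ge C_0K^2$ otherwise.

Condition (a) asks for no symmetry and no structure shared between tasks. Condition (b) is the loss assumption of Kumano (2026). Condition (c) does not involve the number of distinct eigenvalues, and it allows constant depth when $N/d$ is bounded.

### 3.2 One Linear Transformer Is Robustly Optimal for All Means and Covariances

**Theorem 3.2 (A single transformer serves the whole class).** *Suppose that (b) and (c) of Assumption 3.1 hold. There is a block-scalar parameter $\Theta^\circ$ of depth $L$ such that*

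$$\sup_{\nu\in\mathcal P_\kappa}\mathbb E\big[\operatorname{Ex}_\nu(f_{\Theta^\circ})\mid\nu\big]\le C\,\frac dN.$$

The proof is given in Appendix B. It starts by showing that the transformer can run a small register machine. A machine state consists of a symmetric matrix $\Sigma$, vectors $m,z\in\mathbb R^d$, and scalars $t,u$. For arbitrary real constants $\alpha,\beta,\lambda$, the instructions are:

- (I1) $m\leftarrow(\alpha+\beta t)\,m$.
- (I2) $t\leftarrow\alpha+\beta t+\lambda t^2$.
- (I3) $(t,u)\leftarrow(t+\alpha\|m\|^2,\ u+\alpha\,m^\top z)$.
- (I4) $(\Sigma,m,z)\leftarrow(W\Sigma W,\,Wm,\,Wz)$, where $W=I+\alpha\Sigma$.

Let $\mathcal M_n$ be the closure, under locally uniform convergence, of the compositions of at most $n$ instructions.

**Lemma 3.3 (Linear transformers simulate the machine).** *Let $\Psi\in\mathcal M_n$. There is a sequence of block-scalar parameters of depth $4n+2$ along which $\theta_\Theta(\mu,\Sigma)^\top z$ converges to the $u$-coordinate of $\Psi(\Sigma,\mu,z,0,0)$, locally uniformly in $(\mu,\Sigma,z)$.*

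We next explain how this lemma leads to the theorem.

**A hidden register.** The bottom-right entry of $G$ always equals one, so it carries no information about the task. We store $t$ in a small deviation of this entry.

**The ridge path.** Small steps of (I4) follow a flow along which $m^\top z$ equals $z^\top(I+s\Sigma)^{-1}\mu$ at time $s$. The robust classifier is reached at the task-dependent time $s=1/\tau$.

**Selecting the root.** The flow cannot be stopped at a time that depends on the prompt. We instead integrate along it against an oscillating kernel, evaluated at the residual of equation (1). By the residue theorem, this selects $s=1/\tau$ with error $O(e^{-K})$.

**Counting layers.** The kernel is the derivative of a Chebyshev polynomial of degree $O(K)$, so it takes $O(\log K)$ squarings. The integral is recovered from $O(K)$ derivatives at $s=0$, which gives $O(K\log K)$ layers. For a general loss, a task-dependent scale factor raises the count to $O(K^2)$.

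### 3.3 Adversarial Training Finds Such a Transformer at a Fast Rate

Let $\mathcal T_B$ denote either all depth-$L$ parameters or all block-scalar ones, restricted in both cases to matrices of Frobenius norm at most $B$. The number of free parameters is $p=2L(d+1)^2$ in the first case and $p=4L$ in the second.

**Theorem 3.4 (Adversarial training with task-dependent means and covariances).** *Suppose that Assumption 3.1 holds and $T\ge2$. There is a finite $B_0$, independent of $\Pi$, $T$, and $L$, with the following property. Let $B\in[B_0,\infty]$, and let $\widehat\Theta\in\mathcal T_B$ be any measurable choice with $\mathcal R(\widehat\Theta)\le\inf_{\mathcal T_B}\mathcal R+1/T$. Then*

$$\mathbb E\big[\operatorname{Ex}_\nu(f_{\widehat\Theta})\big]\le C\left(\frac dN+\frac{p\,(L+\log T)\sqrt{\log T}}{T}\right).$$

*The expectation is over the pretraining data, a fresh task $\nu\sim\Pi$, and its demonstrations. The constant $C$ depends only on $\kappa$, $\rho$, and $\mathcal L$.*

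The proof is given in Appendix C. The bound does not involve $B$, so it also covers unconstrained training.

For block-scalar models of the depth in Assumption 3.1(c), $\widetilde O(N/d)$ pretraining tasks give excess error $O(d/N)$. The number of tasks needed for a given accuracy is thus independent of the dimension. These models are also rotation equivariant, so their bound remains valid after an arbitrary rotation of the test task.

### 3.4 Other Theoretical Results

**Shared mean and covariance.** In the original setting, the logarithmic factors can be removed.

**Theorem 3.5 (Fast rate for rotations of one mixture).** *Fix $\Sigma\succ0$ and $\|\mu\|>\rho$, and let $\Pi$ be the law of $\nu_U:=(U\mu,U\Sigma U^\top)$ for Haar $U$. Suppose that Assumption 3.1(b) holds and that $L\ge r:=\dim\operatorname{span}\{\Sigma^j\mu:j\ge0\}$. Fix a sufficiently large finite $B$, and let $\widehat\Theta$ minimize $\mathcal R$ over all parameters with matrices of Frobenius norm at most $B$. Then, for every orthogonal $U$,*

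$$\operatorname{Ex}_{\nu_U}(f_{\widehat\Theta})\lesssim_{\mathbb P}\frac1T+\frac1N.$$

*The implied constant may depend on $d,B,L,\mathcal L,\rho,\mu,\Sigma$.*

**Lower bounds.** Some growth of the depth in Assumption 3.1(c) is unavoidable, and so is the term $d/N$.

**Theorem 3.6 (Depth and demonstrations are necessary).** *Let $d\ge2$ and $\rho>0$, and let $\kappa$ be sufficiently large in terms of $\rho$.*

*(a) There is a distribution on $\mathcal P_\kappa$, whose tasks differ only in $\|\mu\|$, such that for all $N$, all $L$, and all depth-$L$ parameters $\Theta$,*

$$\mathbb P\big(\operatorname{Ex}_\nu(f_\Theta)\ge\exp(-C\,3^L)\big)\ge\tfrac12.$$

*(b) There is a distribution on $\mathcal P_\kappa$ under which every predictor built from the demonstrations and independent pretraining data has expected excess error at least $c\,d/(N+d)$.*

The proofs are given in Appendices D and E. By part (a), excess error $O(d/N)$ forces $L\ge\log_3\log(N/d)-O(1)$. Part (b) is an average-case version of the lower bound of Dan et al. (2020). We include it to cover our task class and do not claim the rate as new.

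### 3.5 Comparison with Prior Work

**Data distribution.** Theorem 3.4 of Kumano (2026) treats the rotation orbit of one pair $(\mu,\Sigma)$. Our Theorem 3.4 treats every distribution on $\mathcal P_\kappa$. The spectrum, the signal strength, the position of the mean relative to the eigenvectors, and $\tau$ may all vary.

**Architecture.** The model is the same. The earlier depth condition is $L\ge r$, and $r=d$ for a generic pair. Ours does not grow with $d$ or $r$. It does grow slowly with $N/d$, and Theorem 3.6(a) shows that a fixed-depth statement becomes false once the mean varies in length.

**Robustness guarantees.** The earlier bound is $T^{-1/2}+N^{-1}$, with unspecified dependence on $d$, $L$, and $B$. Ours is nearly linear in $1/T$, explicit in $d$ and $L$, and independent of $B$. For a general $\Pi$, it is an average over the test task. Theorem 3.5 keeps the hypotheses and quantifiers of the earlier theorem and improves its rate.

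## 4 Conclusion and Limitations

An adversarially pretrained linear transformer does not need its tasks to share a mean or a covariance. It can infer the correct amount of regularization from clean demonstrations and reach the robust Bayes error at the optimal rate in $N$ and $d$.

Our construction uses large weights and delicate cancellations, and we give no quantitative bound on $B_0$. The results concern near-global minimizers in exact arithmetic, and we do not analyze gradient methods or report experiments. For the logistic loss, a gap remains between the necessary depth $\log\log(N/d)$ and the sufficient depth $\log(N/d)\log\log(N/d)$. Non-Gaussian inputs also remain open.

## References

- Y. Bai, F. Chen, H. Wang, C. Xiong, S. Mei. Transformers as statisticians: Provable in-context learning with in-context algorithm selection. arXiv:2306.04637, 2023.
- N. Barnfield, S. Sen, P. Sur. Multi-layer cross-attention is provably optimal for multi-modal in-context learning. arXiv:2602.04872, 2026.
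- K. Bergemann, S. Reich. A localization technique for ensemble Kalman filters. *Q. J. R. Meteorol. Soc.*, 2010.
- A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.
- K. Bringmann, C. Ikenmeyer, J. Zuiddam. On algebraic branching programs of small width. *J. ACM*, 2018.
- C. Dan, Y. Wei, P. Ravikumar. Sharp statistical guarantees for adversarially robust Gaussian classification. *ICML*, 2020.
- S. Frei, G. Vardi. Trained transformer classifiers generalize and exhibit benign overfitting in-context. arXiv:2410.01774, 2024.
- K. Gai, X. Li, S. Zhang. Lie generation and optimal-depth representation for unnormalized linear attention. arXiv:2612.06913, 2026.
- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- P. Kidger, T. Lyons. Universal approximation with deep narrow networks. *COLT*, 2020.
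- S. Kumano. Adversarially trained linear transformers are optimal robust in-context learners for Gaussian mixtures. arXiv:2610.07754, 2026.
- S. Kumano, H. Kera, T. Yamasaki. Adversarially pretrained transformers may be universally robust in-context learners. *ICLR*, 2026.
- T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.
- F. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Math. J.*, 1994.
- L. Qian. On the regularized Whittaker–Kotel'nikov–Shannon sampling formula. *Proc. Amer. Math. Soc.*, 2003.
- W. Shen, R. Zhou, J. Yang, C. Shen. On the training convergence of transformers for in-context classification of Gaussian mixtures. arXiv:2410.11778, 2024.
- A. W. van der Vaart. *Asymptotic Statistics*. Cambridge, 1998.
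- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- M. Vladymyrov, J. von Oswald, M. Sandler, R. Ge. Linear transformers are versatile in-context learners. arXiv:2402.14180, 2024.
- J. von Oswald et al. Transformers learn in-context by gradient descent. *ICML*, 2023.

## Appendix A. Geometry of the Adversarial Loss

For a weight $v$, let $Z(v):=v^\top a-\rho\|v\|$ with $a\sim\mathcal N(\mu,\Sigma)$. The worst-case loss is $\mathcal L(Z(v))$, and we set $\mathcal J_\nu(v):=\mathbb E\,\mathcal L(Z(v))$. Kumano (2026) showed that the minimizer of $\mathcal J_\nu$ is a multiple of $h_\nu$. We need to know how this multiple depends on the task, and we need dimension-free constants.

Let $g\sim\mathcal N(0,1)$ and $j(\alpha,\sigma):=\mathbb E\,\mathcal L(\alpha+\sigma g)$. As a Gaussian convolution of a function of linear growth, $j$ is real analytic on $\mathbb R\times(0,\infty)$. Moreover, $\partial_\alpha j<0$.

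For $\gamma>0$, put $\phi_\gamma(\sigma):=\mathbb E\,\mathcal L(\sigma(\gamma+g))$. This function has positive second derivative, and $\phi_\gamma'(0)=\gamma\mathcal L'(0)<0$. It tends to infinity as $\sigma\to\infty$, because convexity and nonnegativity of the loss give

$$\mathcal L(x)\ge|\mathcal L'(0)|\,|x|\qquad(x\le0). \tag{2}$$

It therefore has a unique minimizer on $(0,\infty)$, which we write as $\gamma\,\omega(\gamma^2)$. By the analytic implicit function theorem, $\omega$ is real analytic on $(0,\infty)$.

For the logistic loss, $\phi_\gamma'(2\gamma)$ is a multiple of $\int xe^{-x^2/2}/\cosh(\gamma x)\,dx=0$, so $\omega\equiv2$. In general, define

$$h_\nu^\star:=\omega(\gamma_\nu^2)\,h_\nu,\qquad\operatorname{dist}(\nu,\nu'):=\|\mu-\mu'\|+\|\Sigma-\Sigma'\|.$$

**Lemma A.1 (Uniform calibration).** *Let $\nu,\nu'\in\mathcal P_{2\kappa}$, $v\in\mathbb R^d$, and $e:=\|v-h_\nu^\star\|$. Then:*

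- *(a) $(2\kappa)^{-2}\le\|h_\nu\|\le(2\kappa)^2$, and hence $c\le\gamma_\nu\le C$ and $\tau\le C$.*
- *(b) $\|h_\nu^\star-h_{\nu'}^\star\|\le C\operatorname{dist}(\nu,\nu')$.*
- *(c) $c\min\{e^2,e\}\le\mathcal J_\nu(v)-\mathcal J_\nu(h_\nu^\star)\le Ce^2$.*
- *(d) The linear predictor with weight $v$ has excess error at most $C\min\{e^2,1\}$.*

*Proof.* Write $h=h_\nu$ and $h'=h_{\nu'}$. Equation (1) reads $\Sigma h+\rho h/\|h\|=\mu$. It gives $\|\Sigma h\|\ge\|\mu\|-\rho$, while $\|h\|\le\|\Sigma^{-1}\|\|\mu\|$. This proves (a).

Subtract the equations for $h$ and $h'$ and take the inner product with $h-h'$. Since $v\mapsto v/\|v\|$ is monotone,

$$\|h-h'\|_\Sigma^2\le(h-h')^\top\big(\mu-\mu'-(\Sigma-\Sigma')h'\big).$$

Thus $h_\nu$ is Lipschitz in $\nu$. So are $\gamma_\nu^2=h^\top\Sigma h$ and $\omega(\gamma_\nu^2)$, which proves (b).

Let $\sigma:=\|v\|_\Sigma$ and $\sigma^\star:=\|h^\star\|_\Sigma=\omega\gamma$. By (1), the margin deficit satisfies

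$$D:=\gamma\sigma-\mu^\top v+\rho\|v\|=\big(\|h\|_\Sigma\|v\|_\Sigma-h^\top\Sigma v\big)+\tau\big(\|h\|\|v\|-h^\top v\big)\ge0. \tag{3}$$

Consequently,

$$(\sigma-\sigma^\star)^2+2\omega D=\|v-h^\star\|_\Sigma^2+2\tau\big(\|h^\star\|\|v\|-h^{\star\top}v\big)\in[ce^2,Ce^2].$$

If $e$ is below a small constant, then $\sigma$ lies in a fixed compact subinterval of $(0,\infty)$ and $D\le C$. Write

$$\mathcal J_\nu(v)-\mathcal J_\nu(h^\star)=[j(\gamma\sigma-D,\sigma)-j(\gamma\sigma,\sigma)]+[\phi_\gamma(\sigma)-\phi_\gamma(\sigma^\star)].$$

By compactness in the three scalars $(\gamma,\sigma,D)$, the brackets are comparable to $D$ and $(\sigma-\sigma^\star)^2$, respectively. This proves (c) for small $e$. The lower bound extends to all $e$ because $\mathcal J_\nu$ is convex, and the upper bound extends because $\mathcal J_\nu$ is $C$-Lipschitz.

Finally, for $v\ne0$ the excess error equals

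$$\Phi(-\gamma+D/\sigma)-\Phi(-\gamma). \tag{4}$$

This is at most $Ce^2$ for small $e$, and the excess error never exceeds one. This proves (d). ∎

## Appendix B. Robust Bayes Implementation: Proof of Theorem 3.2

### B.1 Simulating the machine

*Proof of Lemma 3.3.* By density and a diagonal argument, it suffices to treat a composition of instructions in which $\beta\neq0$ in each (I1) and $\lambda\ne0$ in each (I2). Zero layers can be added freely.

Write the current normalized Gram matrix as $\begin{bmatrix}S&v\\v^\top&w\end{bmatrix}$ and the current query token as $(x,y)$. For $i,j\in\{x,y\}$, let $\mathsf L_{ij}(b)$ be the layer with $P=E_i$ and $Q=bE_j$. Block multiplication gives the following simultaneous updates. Unlisted entries are unchanged.

| Layer | Update |
|---|---|
| $\mathsf L_{xx}(b)$ | $S\to WSW,\quad v\to Wv,\quad x\to Wx$, with $W=I+bS$ |
| $\mathsf L_{xy}(b)$ | $S\to S+(2b+b^2w)vv^\top,\quad v\to(1+bw)v,\quad x\to x+byv$ |
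| $\mathsf L_{yx}(b)$ | $v\to v+bSv,\quad w\to w+2b\,v^\top v+b^2v^\top Sv,\quad y\to y+b\,v^\top x$ |
| $\mathsf L_{yy}(b)$ | $v\to(1+bw)v,\quad w\to(1+bw)^2w,\quad y\to(1+bw)y$ |

The weights will depend on a parameter $\zeta\downarrow0$. We say that the transformer *encodes* the state $(\Sigma,m,z,t,u)$ if

$$S\to\Sigma,\qquad\frac v\zeta\to m,\qquad x\to z,\qquad\frac{w-1}{2\zeta^3}\to t,\qquad\frac y{\zeta^2}\to u,$$

locally uniformly in the input.

**Initialization.** The layer $\mathsf L_{xy}(\zeta-1)$ gives $S=\Sigma+\zeta^2\mu\mu^\top$, $v=\zeta\mu$, $w=1$, $x=z$, and $y=0$. This encodes $(\Sigma,\mu,z,0,0)$.

**Instructions (I3) and (I4).** By the table, $\mathsf L_{yx}(\alpha\zeta)$ implements (I3), and $\mathsf L_{xx}(\alpha)$ implements (I4).

**Instruction (I1).** The layer $\mathsf L_{xy}(-1-2\alpha\zeta^3/\beta)$ gives

$$v=-2\zeta^4\big((t+\alpha/\beta)m+o(1)\big).$$

A second layer $\mathsf L_{xy}(-\beta/(2\zeta^3))$ then gives $v=\zeta((\alpha+\beta t)m+o(1))$. Each of the two layers changes $S$ by $O(\zeta^2)$ and $x$ by $O(\zeta^3)$.

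**Instruction (I2).** Suppose that $w=r^2$ with $r=r_0(1+e)$, where $r_0\ne0$ does not depend on the input. For $k\neq1$, choose $b$ with $br_0^2=k/(1-k)$. Then $\mathsf L_{yy}(b)$ multiplies $v$, $y$, and $r$ by the same factor $1+br^2$. The new value of $r$ is $r_0'(1+e')$, where

$$r_0'=\frac{r_0}{1-k},\qquad e'=(1+2k)e+3ke^2+ke^3.$$

Start from $r_0=1$ and $e=\sqrt w-1=\zeta^3(t+o(1))$. Put $\lambda':=-\lambda/9$ and $\beta':=\beta/(6\lambda')$, and apply three such layers with

$$k_1=\frac{\beta'\zeta^3-1}2,\qquad k_2=\frac{\lambda'}{\zeta^3},\qquad k_3=1-\frac1{(1-k_1)(1-k_2)}=1+O(\zeta^3).$$

With $q:=\beta't-\frac32t^2$, the successive values of $e$ are

$$\zeta^6(q+o(1)),\qquad2\lambda'\zeta^3(q+o(1)),\qquad6\lambda'\zeta^3(q+o(1))=\zeta^3(\beta t+\lambda t^2+o(1)).$$

The final $r_0$ is exactly one, so $v$ and $y$ have been multiplied by $1+o(1)$. A fourth layer $\mathsf L_{yy}(\alpha\zeta^3)$ adds $\alpha$ to $t$.

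**Readout.** After a final layer $\mathsf L_{yy}(\zeta^{-2})$, the prediction $(1+\zeta^{-2}w)y$ converges to $u$. ∎

### B.2 Two programming rules

Each $\mathcal M_n$ is a closed set of continuous maps. Composing elements of $\mathcal M_n$ and $\mathcal M_{n'}$ gives an element of $\mathcal M_{n+n'}$.

For a real polynomial $g(\Sigma,m,z)$, write $\operatorname{cost}(g)\le n$ if, for every $\alpha\in\mathbb R$, the map

$$(\Sigma,m,z,t,u)\mapsto(\Sigma,m,z,0,u+\alpha g)$$

belongs to $\mathcal M_n$. Cost is subadditive under linear combinations, and a bound on cost is preserved under locally uniform limits.

The two effects of (I3) can be separated. Apply (I3) with constant $\alpha/2$, negate $m$, apply (I3) with constant $\pm\alpha/2$, and negate $m$ again. The plus sign performs only $t\leftarrow t+\alpha\|m\|^2$. The minus sign performs only $u\leftarrow u+\alpha m^\top z$. Since (I2) can reset $t$, we obtain $\operatorname{cost}(m^\top z)\le5$.

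Introduce a time variable $s$. Let $X$ denote differentiation of polynomials in $(s,\Sigma,m,z)$ along the flow

$$\dot s=1,\qquad\dot\Sigma=-\Sigma^2,\qquad\dot m=-\tfrac12\Sigma m,\qquad\dot z=-\tfrac12\Sigma z. \tag{5}$$

**Lemma B.1 (Derivative rule).**

*(a) Let $g(s,\Sigma,m,z)$ be a polynomial with $\operatorname{cost}(g(s,\cdot))\le n$ for every real $s$. For all real $\lambda_0,\dots,\lambda_k$, the polynomial $\sum_{j\le k}\lambda_j(X^jg)(0,\cdot)$ has cost at most $(k+1)(n+1)$.*

*(b) If $P$ is a univariate polynomial of degree at most $k$, then $\operatorname{cost}(m^\top P(\Sigma)z)\le6(k+1)$, and the map $t\leftarrow t+m^\top P(\Sigma)m$ belongs to $\mathcal M_{6(k+1)}$.*

*Proof.* Let $\Psi_\delta$ add $\delta$ to $s$ and apply (I4) with $\alpha=-\delta/2$. The operator $X_\delta g:=(g\circ\Psi_\delta-g)/\delta$ preserves polynomials in $(\delta,s,\Sigma,m,z)$, and it reduces to $X$ at $\delta=0$. Hence $X_\delta^jg\to X^jg$ locally uniformly. Expanding the differences gives

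$$\sum_{j\le k}\lambda_jX_\delta^jg=\sum_{i\le k}\beta_i(\delta)\,g\circ\Psi_\delta^i$$

for some scalars $\beta_i(\delta)$. For $i=0,\dots,k$, add $\alpha\beta_i(\delta)g(i\delta,\cdot)$ to $u$ and then apply (I4) with constant $-\delta/2$. As $\delta\to0$, the total change in $(\Sigma,m,z)$ vanishes and the increment of $u$ converges to the required value. This proves (a).

Induction gives $X^j(m^\top z)=(-1)^jj!\,m^\top\Sigma^jz$ and $X^j\|m\|^2=(-1)^jj!\,m^\top\Sigma^jm$. The first claim of (b) follows from (a). The second follows from the same argument, using $t\leftarrow t+\beta_i(\delta)\|m\|^2$ at each step. ∎

Let $\mathsf Eg:=m^\top\nabla_mg$ be the Euler operator in $m$. Let $\mathrm T_M$ be the Chebyshev polynomial defined by $\mathrm T_M(\cos\varphi)=\cos M\varphi$.

**Lemma B.2 (Product rule).** *Let $f=m^\top P(\Sigma)m$ with $\deg P\le k$. Suppose that either*

- *(i) $\psi$ is a polynomial of degree at most $n$, or*
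- *(ii) $\psi=\mathrm T_M'\circ q$, where $M=2^n$ and $q$ is a quadratic polynomial.*

*Then $\operatorname{cost}(\psi(f)\,\mathsf Eg)\le4\operatorname{cost}(g)+C(k+n+1)$ for every polynomial $g$, with an absolute constant $C$.*

*Proof.* First let $\psi=\beta+\sum_{j=0}^n\beta_j\psi_j$, where $\psi_0(t)=t$ and $\psi_j=q_j\circ\psi_{j-1}$ for polynomials $q_j$ of degree at most two. Run the following program:

1. Add $-\alpha g/\delta$ to $u$. This sets $t=0$.
2. Add $f$ to $t$, using Lemma B.1(b).
3. Apply $m\leftarrow(1+\delta\beta+\delta\beta_0t)m$.
4. For $j=1,\dots,n$, apply $t\leftarrow q_j(t)$ and then $m\leftarrow(1+\delta\beta_jt)m$.
5. Add $\alpha g/\delta$ to $u$. This resets $t$.

The vector $m$ is multiplied by $1+\delta\psi(f)+O(\delta^2)$, where $f$ is evaluated at the initial state. As $\delta\to0$, the program therefore converges to the map that adds $\alpha\psi(f)\mathsf Eg$ to $u$ and resets $t$. The cost is at most $2\operatorname{cost}(g)+C(k+n+1)$.

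For (i), take every $q_j(t)=t+\eta t^2$. As in Lemma B.1, the $j$-th forward difference of the sequence $\psi_0,\psi_1,\dots$, divided by $\eta^j$, converges as $\eta\to0$ to $(t^2\partial_t)^jt=j!\,t^{j+1}$. So every polynomial of degree at most $n$ is a limit of functions of the form just treated.

For (ii), $\mathrm T_M$ is the $n$-fold iterate of $2t^2-1$. Hence $\mathrm T_M\circ(q+\eta)$ has the form just treated, with $n+1$ in place of $n$. Since $\psi=\lim_{\eta\to0}(\mathrm T_M\circ(q+\eta)-\mathrm T_M\circ q)/\eta$, the cost at most doubles. ∎

### B.3 Selecting the robust classifier on the ridge path

We use two classical facts of Bernstein and Chebyshev. A function analytic near a compact interval can be approximated on it to error $e^{-K}$ by a polynomial of degree $O(K)$. A polynomial of degree $n$ bounded by one on $[-1,1]$ is bounded by $(1+2|w|)^n$ at every $w\in\mathbb C$.

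**Lemma B.3 (A cheap approximation of $h_\nu^\star$).** *For every $K\ge3$, there is an $\mathbb R^d$-valued polynomial $q(\mu,\Sigma)$ of degree at most $CK$ such that*

$$\sup_{\nu\in\mathcal P_{2\kappa}}\|q(\nu)-h_\nu^\star\|\le Ce^{-K}.$$

*The cost of $z^\top q(m,\Sigma)$ is at most $CK\log K$ for the logistic loss and at most $CK^2$ in general.*

*Proof.* Choose a real polynomial $\Omega$ of degree at most $CK$ with $|\Omega-\omega|\le e^{-K}$ on a fixed compact subinterval of $(0,\infty)$ whose interior contains the closure of the range of $\gamma_\nu^2$. For the logistic loss, take $\Omega=2$.

If $\rho=0$, then $h_\nu=\Sigma^{-1}\mu$ and $\gamma_\nu^2=\mu^\top\Sigma^{-1}\mu$. Let $P$ have degree at most $CK$ and approximate $1/x$ on $[1/(2\kappa),2\kappa]$ to error $ce^{-K}$. Then $q:=\Omega(\mu^\top P(\Sigma)\mu)P(\Sigma)\mu$ has the required accuracy and costs $O(K)$ by Lemmas B.1(b) and B.2(i). To reduce its degree to $O(K)$, we modify this choice at the end of the proof. Until then, assume $\rho>0$.

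**The integrand.** On the half-plane $\mathbb H:=\{\operatorname{Re}s>-1/(4\kappa)\}$, the resolvent $R_s:=(I+s\Sigma)^{-1}$ is holomorphic and $\|R_s\|\le2$. With $c_0:=(2\rho^2+32\kappa^2)^{-1}$, define

$$F(s):=c_0(\rho^2-\mu^\top R_s^2\mu),\qquad H(s):=\Omega(s^2\mu^\top\Sigma R_s^2\mu)\,sR_s\mu.$$

Then $|F|\le1/2$ on $\mathbb H$. On each fixed compact subset of $\mathbb H$, we have $\|H\|\le e^{CK}$. At $s_\star:=1/\tau$, equation (1) gives

$$F(s_\star)=0,\qquad H(s_\star)=\Omega(\gamma_\nu^2)h_\nu=h_\nu^\star+O(e^{-K}). \tag{6}$$

By Lemma A.1(a), $s_\star$ lies in $[s_1,s_2]:=[(2\kappa)^{-2}/\rho,\ (2\kappa)^2/\rho]$. For a power of two $M$ chosen below, set

$$J(s):=\frac2{\pi M}\,\mathrm T_M'\big(1-2F(s)^2\big)\,F'(s)\,H(s).$$

This function is holomorphic on $\mathbb H$.

**A window.** Let $\ell:=s_1/3$, $I':=[s_1-\ell,s_2+\ell]$, and $I_0:=[s_1-2\ell,s_2+2\ell]\subset(0,\infty)$. For $k$ chosen below, define the entire function

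$$\chi(s):=\sqrt{k/\pi}\int_{I'}e^{-k(s-x)^2}dx.$$

It takes values in $[0,1]$ on the real line, and Gaussian tail bounds give

$$|\chi(s_\star)-1|\le e^{-k\ell^2},\qquad|\chi(s)|\le\exp\big(k(\operatorname{Im}s)^2-k\operatorname{dist}(\operatorname{Re}s,I')^2\big). \tag{7}$$

**The integral selects the root.** Let $\vartheta:=\arcsin F$. It is holomorphic on $\mathbb H$, and $|\vartheta|\le\pi/6$. On $I_0$ we have $\vartheta'\ge F'=2c_0\mu^\top\Sigma R_s^3\mu\ge c$. Cauchy's estimate bounds $\vartheta''$ on $\{\operatorname{Re}s\ge0\}$. Hence there is a constant $b\in(0,\ell/2]$ such that $\operatorname{Re}\vartheta'\ge c$ on the rectangle $I_0+i[-b,b]$.

Integrating $\vartheta'$ along segments gives two consequences on this rectangle:

- $|\vartheta(s)|\ge c|s-s_\star|$, and therefore $|\sin2\vartheta(s)|\ge c|s-s_\star|$.
- $\operatorname{Im}\vartheta(s)$ has the sign of $\operatorname{Im}s$, and $|\operatorname{Im}\vartheta(s)|\ge c|\operatorname{Im}s|$.

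Since $1-2F^2=\cos2\vartheta$ and $\mathrm T_M'(\cos\varphi)=M\sin(M\varphi)/\sin\varphi$,

$$\chi J=Y\sin(2M\vartheta),\qquad Y:=\frac{2\chi F'H}{\pi\sin2\vartheta}.$$

The only possible singularity of $Y$ in the rectangle is a simple pole at $s_\star$, with residue $\chi(s_\star)H(s_\star)/\pi$.

Let $\Gamma_+$ and $\Gamma_-$ be the upper and lower halves of the boundary of the rectangle, both oriented from the left endpoint of $I_0$ to the right one. Move the integral of the holomorphic function $\chi J$ from $I_0$ to $\Gamma_-$. Then split the sine into exponentials and move the term $e^{2iM\vartheta}$ to $\Gamma_+$. This gives

$$\int_{I_0}\chi J\,ds=\chi(s_\star)H(s_\star)+\frac1{2i}\int_{\Gamma_+}Ye^{2iM\vartheta}ds-\frac1{2i}\int_{\Gamma_-}Ye^{-2iM\vartheta}ds.$$

By (7), the last two integrands have norm at most $\exp(CK-3k\ell^2/4)$ on the vertical sides. On the horizontal sides, their norm is at most $\exp(CK+kb^2-cM)$. These constants do not depend on $k$ or $M$. Choose $k=C_1K$, and then a power of two $M\in[C_2k,2C_2k]$, with $C_1$ and $C_2$ large. Together with (6) and (7), this yields

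$$\Big\|\int_{I_0}\chi J\,ds-h_\nu^\star\Big\|\le Ce^{-K}. \tag{8}$$

**Reduction to derivatives at zero.** Since $M\le CK$, we have $\|J\|\le e^{CK}$ on each fixed compact subset of $\mathbb H$. The map $s(w):=w/(2\kappa(1-w))$ sends the unit disc onto $\mathbb H$ and fixes zero. It sends some interval $[w_1,w_2]\subset(0,1)$ onto $I_0$.

Apply Cauchy's estimate on the circle $|w|=(1+w_2)/2$. It shows that the Taylor polynomial of $J(s(w))$ of some degree $n\le CK$ has error at most $e^{-K}$ on $[w_1,w_2]$. The coefficients of this polynomial are real linear combinations of $J(0),\dots,J^{(n)}(0)$, with weights independent of the task. Substituting it into (8) gives real numbers $\lambda_0,\dots,\lambda_n$, independent of $\nu$, such that

$$q(\nu):=\sum_{j=0}^n\lambda_jJ^{(j)}(0)\qquad\text{satisfies}\qquad\|q(\nu)-h_\nu^\star\|\le Ce^{-K}.$$

**Cost and degree.** The solution of (5) starting from $(0,\Sigma,\mu,z)$ is

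$$\Sigma_s=\Sigma R_s,\qquad m_s=R_s^{1/2}\mu,\qquad z_s=R_s^{1/2}z,$$

and $R_s=I-s\Sigma_s$. Define

$$f_1:=m^\top(I-s\Sigma)m,\qquad f_2:=s^2m^\top\Sigma m,\qquad f_3:=2c_0\,m^\top\Sigma(I-s\Sigma)m,\qquad g_0:=s\,m^\top z.$$

Along the flow, these equal $\mu^\top R_s^2\mu$, $s^2\mu^\top\Sigma R_s^2\mu$, $F'(s)$, and $s\,z^\top R_s\mu$, respectively. Thus $z^\top J(s)=g(s,\Sigma_s,m_s,z_s)$, where

$$g:=\frac2{\pi M}\,\mathrm T_M'\big(1-2c_0^2(\rho^2-f_1)^2\big)\,\Omega(f_2)\,f_3\,g_0.$$

It follows that $z^\top q(\mu,\Sigma)=\sum_j\lambda_j(X^jg)(0,\Sigma,\mu,z)$. The degree of $g$ is $O(K)$, and $X$ raises the degree by at most one. Hence $\deg q\le CK$.

Fix $s$ and apply Lemma B.2 three times.

1. Since $\mathsf Eg_0=g_0$, the polynomial $g_1:=f_3g_0$ has cost $O(1)$.
2. Write $\Omega(t)=\sum_j\Omega_jt^j$ and $g_2:=\sum_j\frac{\Omega_j}{2j+3}f_2^jg_1$. Since $\mathsf Eg_1=3g_1$, the cost of $g_2$ is $O(1+\deg\Omega)$.
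3. Since $\mathsf Eg_2=\Omega(f_2)g_1$, the cost of $g$ is $O(\log M+\deg\Omega)$.

Lemma B.1(a) now bounds the cost of $z^\top q$ by $CK(\log K+\deg\Omega)$. This completes the case $\rho>0$.

**The degree when $\rho=0$.** Let $A:=I-\Sigma/(2\kappa)$, so that $\|A\|\le1-(2\kappa)^{-2}$. Define

$$h(w):=\frac1{2\kappa}(I-wA)^{-1}\mu,\qquad H_0(w):=\Omega(\mu^\top h(w))\,h(w).$$

The function $H_0$ is holomorphic and bounded by $e^{CK}$ on a disc $|w|\le1+c$, and $H_0(1)=h_\nu^\star+O(e^{-K})$. Let $q$ be its Taylor polynomial of degree $n=\lceil C_3K\rceil$, evaluated at $w=1$. For large $C_3$, Cauchy's estimate gives the required accuracy. The degree of $q$ is at most $n$ in $\Sigma$ and at most $2\deg\Omega+1$ in $\mu$.

For the logistic loss, $q$ has the form $P(\Sigma)\mu$ and costs $O(K)$. In general, replace $(I-wA)^{-1}$ by $\sum_{j\le n}w^jA^j$, which does not change $q$. Each real value of the resulting polynomial in $w$ costs $O(K)$, by Lemmas B.1(b) and B.2(i). By finite differences, $q$ is a limit of linear combinations of its values at $w=0,\delta,\dots,n\delta$. So $q$ costs $O(K^2)$. ∎

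### B.4 Finite contexts

**Lemma B.4 (Finite-context comparator).** *Suppose that (b) and (c) of Assumption 3.1 hold and that $N/d$ exceeds a sufficiently large constant. There is a block-scalar parameter $\Theta^\circ$ of depth $L$, whose nonzero layers do not depend on $L$, such that*

$$\sup_{\nu\in\mathcal P_\kappa}\mathbb E\big[\|\theta_{\Theta^\circ}(\hat\nu)-h_\nu^\star\|^2\mid\nu\big]\le C\,\frac dN.$$

*Proof.* Let $q$ be given by Lemma B.3. Put $\eta:=\operatorname{dist}(\hat\nu,\nu)$ and $\eta_0:=1/(2\kappa)$. The ball of radius $\eta_0$ around $\nu$ lies in $\mathcal P_{2\kappa}$.

Gaussian mean and covariance concentration (Vershynin, 2018, Theorems 3.1.1 and 4.6.1) gives, for every $x\ge0$,

$$\mathbb P\Big(\eta>C\Big(\sqrt{\tfrac{d+x}N}+\tfrac{d+x}N\Big)\Big)\le4e^{-x}.$$

When $N/d$ is large, it follows that $\mathbb E\eta^2\le Cd/N$, and that $\mathbb P(\eta>x)\le4e^{-cNx}$ for $x\ge\eta_0$.

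If $\eta\le\eta_0$, Lemmas B.3 and A.1(b) give $\|q(\hat\nu)-h_\nu^\star\|\le C(e^{-K}+\eta)$.

If $\eta>\eta_0$, restrict $q$ to the line through $\nu$ and $\hat\nu$. It is bounded by $C$ within distance $\eta_0$ of $\nu$. The polynomial growth bound, applied to each unit linear functional of $q$, gives

$$\|q(\hat\nu)\|\le C(1+2\eta/\eta_0)^{CK}\le Ce^{C'K\eta}.$$

Since $K\le4+\log(1+N)$ and $N$ is large, this event contributes at most $Ce^{-cN}$ to the second moment. Altogether, $\mathbb E\|q(\hat\nu)-h_\nu^\star\|^2\le Cd/N$.

By Lemmas B.3 and 3.3, $q$ is a locally uniform limit of maps $\theta_\Theta$ with block-scalar $\Theta$ of one fixed depth. This depth is at most the threshold in Assumption 3.1(c) when $C_0$ is large. These maps are polynomials of bounded degree, so their coefficients converge. Each moment of $\hat\nu$ is bounded on $\mathcal P_\kappa$. Hence $\sup_\nu\mathbb E\|\theta_\Theta(\hat\nu)-q(\hat\nu)\|^2\to0$. Choose a parameter for which this supremum is at most $d/N$, and pad it with zero layers. ∎

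*Proof of Theorem 3.2.* If $N/d$ is below the constant of Lemma B.4, the claim holds because the excess error is at most one. Otherwise, combine Lemmas B.4 and A.1(d). ∎

## Appendix C. Adversarial Training: Proof of Theorem 3.4

Deep linear transformers can produce very large outputs, so we first show that the excess loss can be truncated. For a task $\nu$, define $\xi(v):=\mathcal L(Z(v))-\mathcal L(Z(h_\nu^\star))$.

**Lemma C.1 (Truncated excess loss).** *There is a constant $M_0\ge1$ such that, for all $\nu\in\mathcal P_\kappa$ and $v\in\mathbb R^d$, with $e:=\|v-h_\nu^\star\|$,*

$$\mathbb E\min\{\xi(v),M_0\}\ge c\min\{e^2,1\},\qquad\mathbb E\big[\min\{\xi(v),M_0\}^2\big]\le C\min\{e^2,1\}.$$

*Proof.* The loss is Lipschitz, so $\mathbb E\xi^2\le Ce^2$ and $\mathbb E\mathcal L(Z(h^\star))^2\le C$. The quantity $|\min\{\xi,M_0\}|$ is at most both $|\xi|$ and $M_0+\mathcal L(Z(h^\star))$. This gives the second bound for any constant $M_0$.

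For the first bound, let $R\ge1$ be a large constant. Suppose that $e>R$. Then $\sigma:=\|v\|_\Sigma\ge cR$. By (3), $Z(v)$ is Gaussian with standard deviation $\sigma$ and mean at most $\gamma\sigma$. Hence $\mathbb P(Z(v)\le-\sigma)\ge\Phi(-\gamma-1)\ge c$. By (2),

$$\mathbb E\min\{\xi,M_0\}\ge\mathbb E\min\{\mathcal L(Z(v)),M_0\}-\mathbb E\mathcal L(Z(h^\star))\ge c\min\{cR,M_0\}-C.$$

Fix $R$ so that this is at least one for all large $M_0$.

For $e\le R$, use $\min\{\xi,M_0\}\ge\xi-\xi^2/M_0$. Lemma A.1(c) then gives the lower bound $(c/R-C/M_0)e^2$. Taking $M_0$ large completes the proof. ∎

*Proof of Theorem 3.4.* As before, we may assume that $N/d$ is large. Let $B_0$ be the largest Frobenius norm among the matrices of $\Theta^\circ$ in Lemma B.4.

An *episode* $W$ consists of a task, its demonstrations, and its query. Let $W_1,\dots,W_T$ be the pretraining episodes. Put

$$\xi_\Theta:=\xi(\theta_\Theta(\hat\nu)),\qquad\mathcal D(\Theta):=\mathbb E\min\{\|\theta_\Theta(\hat\nu)-h_\nu^\star\|^2,1\}.$$

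By Lemma A.1(d), it suffices to bound $\mathbb E\mathcal D(\widehat\Theta)$. All suprema below are measurable by continuity in $\Theta$.

**Clipping.** Given the task, $Z(h_\nu^\star)$ is Gaussian with bounded mean and variance. We can therefore choose $b=C\sqrt{\log T}\ge M_0$ such that $V:=(\mathcal L(Z(h_\nu^\star))-b)_+$ has mean at most $1/T$.

Let $\varphi_\Theta$ be $\xi_\Theta$ clipped to $[-b,M_0]$. Since $\xi_\Theta\ge-\mathcal L(Z(h_\nu^\star))$, we have $\varphi_\Theta\le\xi_\Theta+V$. Lemma C.1, applied conditionally on the task and its demonstrations, gives

$$\mathbb E\varphi_\Theta\ge c\,\mathcal D(\Theta),\qquad\mathbb E\varphi_\Theta^2\le C\,\mathcal D(\Theta).$$

Set $\lambda:=c_1/b$ for a small constant $c_1\le1/4$, and let $g_\Theta:=\varphi_\Theta-4\lambda\varphi_\Theta^2$. Then $|g_\Theta|\le2|\varphi_\Theta|$, so

$$g_\Theta+\lambda g_\Theta^2\le\varphi_\Theta,\qquad\mathbb E[g_\Theta-\lambda g_\Theta^2]\ge\mathbb E\varphi_\Theta-8\lambda\,\mathbb E\varphi_\Theta^2\ge c\,\mathcal D(\Theta). \tag{9}$$

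**Covering.** Fix $2T$ episodes. The values of $\varphi_\Theta$ on them are determined, to within $1/T$, by which of the inequalities $\xi_\Theta\ge j/T$ hold, for integers $|j|\le bT+1$.

The loss is continuous and strictly decreasing. So each such inequality either does not depend on $\Theta$, or has the form $\theta_\Theta^\top a-\alpha\le\rho\|\theta_\Theta\|$ with $\alpha$ independent of $\Theta$. It is then decided by the signs of

$$\theta_\Theta^\top a-\alpha\qquad\text{and}\qquad(\theta_\Theta^\top a-\alpha)^2-\rho^2\|\theta_\Theta\|^2.$$

In total, there are at most $CT^3$ such polynomials, each of degree at most $2\cdot3^L$ in $p$ variables. A family of $n$ real polynomials of degree at most $D$ in $p$ variables has at most $(8eDn)^p$ sign vectors in $\{-,0,+\}^n$ (Warren's bound; Goldberg and Jerrum, 1995, Corollary 2.1). Choosing one parameter for each sign vector gives a $1/T$-net for the values of $\varphi_\Theta$, of size at most $\exp(Cp(L+\log T))$.

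**Symmetrization.** Define

$$S:=\sup_{\Theta\in\mathcal T_B}\sum_{i=1}^T\Big(\mathbb E[g_\Theta-\lambda g_\Theta^2]-(g_\Theta+\lambda g_\Theta^2)(W_i)\Big).$$

Take independent copies $W_i'$ and independent uniform signs $\varepsilon_i$. Write $g_i:=g_\Theta(W_i)$ and $g_i':=g_\Theta(W_i')$. Jensen's inequality and exchangeability give

$$\mathbb Ee^{\lambda S}\le\mathbb E\sup_\Theta\exp\Big(\lambda\sum_i\varepsilon_i(g_i'-g_i)-\lambda^2\sum_i(g_i'^2+g_i^2)\Big).$$

For fixed $\Theta$, the average over the signs is at most one, because $\cosh x\le e^{x^2/2}$. Replacing $\Theta$ by its representative in the net changes the exponent by at most an absolute constant. Thus $\mathbb Ee^{\lambda S}\le\exp(Cp(L+\log T))$, and Jensen's inequality gives

$$\mathbb ES\le Cp(L+\log T)\sqrt{\log T}.$$

**Conclusion.** The difference $\mathcal R(\Theta)-T^{-1}\sum_i\xi_\Theta(W_i)$ does not depend on $\Theta$. By (9) and the near-minimality of $\widehat\Theta$,

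$$c\,\mathcal D(\widehat\Theta)\le\frac1T\sum_i(\xi_{\widehat\Theta}+V)(W_i)+\frac ST\le\frac1T\sum_i(\xi_{\Theta^\circ}+V)(W_i)+\frac{S+1}T.$$

Lemmas A.1(c) and B.4 give $\mathbb E\xi_{\Theta^\circ}\le Cd/N$. Taking expectations proves the theorem. ∎

## Appendix D. Shared Mean and Covariance: Proof of Theorem 3.5

In this section, constants may depend on $d,B,L,\mathcal L,\rho,\mu,\Sigma$, but not on $N$ or $T$. Write $e_\Theta:=\theta_\Theta(\hat\nu)-h_{\nu_U}^\star$ and $|e|^2:=\mathbb E\|e\|^2$.

We use the comparator of Kumano (2026, Lemmas B.7 and B.8). For $L\ge r$, $\tau\ge0$, and $\omega>0$, it is a parameter independent of $N$ whose effective weight has mean squared distance at most $C/N$ from $\omega U(\Sigma+\tau I)^{-1}\mu$, for every $U$. So for large $B$, there is a feasible $\Theta^\circ$ with $|e_{\Theta^\circ}|^2\le C/N$.

**Moment comparison.** Let $\mathcal V$ be the span of $h_{\nu_U}^\star=Uh_{(\mu,\Sigma)}^\star$ and all $\mathbb R^d$-valued polynomials of degree at most $3^L$ in $G$. This space contains every $e_\Theta$, and its dimension is at most $C$. Each $e\in\mathcal V$ is a polynomial of bounded degree in $U$ and in the unrotated Gaussian demonstrations.

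Expand $e=\sum_j\phi_j(U)b_j$, where the $\phi_j$ form a Haar-orthonormal basis of the polynomials of that degree on the orthogonal group. Then $\sup_U\|e\|^2\le C\sum_j\|b_j\|^2$ and $\sum_j\mathbb E\|b_j\|^2=|e|^2$. By Gaussian hypercontractivity, a polynomial $P$ of degree $k$ in any number of Gaussian variables satisfies $\mathbb EP^4\le9^k(\mathbb EP^2)^2$. Therefore

$$\mathbb E\sup_U\|e\|^4\le C|e|^4\qquad(e\in\mathcal V). \tag{10}$$

**Curvature.** Since $B$ is fixed, $|e_\Theta|\le C$ for all feasible $\Theta$. Write $e=e_\Theta$. Lemma A.1(c), the Cauchy–Schwarz inequality, and (10) give

$$\mathbb E\xi_\Theta\ge c\,\mathbb E\min\{\|e\|^2,\|e\|\}\ge\frac{c|e|^4}{\mathbb E\max\{\|e\|^2,\|e\|^3\}}\ge c|e|^2.$$

**Localization.** Let $(e_j)$ be an orthonormal basis of $\mathcal V$. For $e,e'\in\mathcal V$,

$$|\xi(h^\star+e)-\xi(h^\star+e')|\le C(1+\|a\|)\Big(\sum_j\|e_j\|^2\Big)^{1/2}|e-e'|,$$

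and the random factor has second moment at most $C$. Write $\mathbb E_T$ for the empirical mean. The maximal inequality for finite-dimensional Lipschitz classes (van der Vaart, 1998, Example 19.7 and Corollary 19.35) gives, for every $\delta>0$,

$$\mathbb E\sup_{e\in\mathcal V,\ |e|\le\delta}\big|(\mathbb E_T-\mathbb E)\,\xi(h^\star+e)\big|\le\frac{C\delta}{\sqrt T}.$$

Set $\delta_0^2:=1/T+1/N$. The mean and variance of $\xi_{\Theta^\circ}$ are at most $C/N$, so $\mathbb E|\mathbb E_T\xi_{\Theta^\circ}|\le C\delta_0^2$. If $2^j\delta_0<|e_{\widehat\Theta}|\le2^{j+1}\delta_0$ for some $j\ge0$, then curvature and minimality imply

$$c\,4^j\delta_0^2\le|\mathbb E_T\xi_{\Theta^\circ}|+\sup_{|e|\le2^{j+1}\delta_0}\big|(\mathbb E_T-\mathbb E)\,\xi(h^\star+e)\big|.$$

The right side has mean at most $C2^j\delta_0^2$, so this event has probability at most $C2^{-j}$. Summing over large $j$ gives $|e_{\widehat\Theta}|^2\lesssim_{\mathbb P}\delta_0^2$.

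Finally, fix $U$ and condition on the pretraining data. By Lemma A.1(d) and (10), the expected excess error on $\nu_U$ is at most $C|e_{\widehat\Theta}|^2$. Markov's inequality completes the proof. ∎

## Appendix E. Lower Bounds: Proof of Theorem 3.6

### E.1 Depth

**The tasks.** Let $\psi$ be uniform on $I_1:=[0.1,0.2]$, and set $x:=\sin\psi$ and $\varphi:=\pi/4+\psi$. Take

$$\Sigma=\operatorname{diag}(1,2,1,\dots,1),\qquad\mu=\alpha(x)\,(1,2,0,\dots,0)^\top,\qquad\alpha(x):=\frac{\rho(1-2x^2)}{4\sqrt2\,x}.$$

Define

$$v:=(\cos\varphi,\sin\varphi,0,\dots,0)^\top,\qquad\beta:=\frac{\rho(2\cos\varphi-\sin\varphi)}{2(\sin\varphi-\cos\varphi)}.$$

Here $\beta>0$ because $1<\tan\varphi<2$. Using $\alpha=\rho\sin\varphi\cos\varphi/(2(\sin\varphi-\cos\varphi))$, one checks that $\mu=\beta\Sigma v+\rho v$. So (1) holds with $\tau=\rho/\beta$ and $h_\nu=\beta v$. Also $\|\mu\|\ge v^\top\mu\ge\rho+\beta$, so all these tasks lie in $\mathcal P_\kappa$ for large $\kappa$.

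By (3), a weight $\theta\ne0$ has $D\ge\rho\|\theta\|(1-\cos\angle(\theta,v))$. By (4), its excess error is therefore at least $c\sin^2\angle(\theta,v)$. The zero weight has excess error at least $1/2$.

**Reduction to a trigonometric polynomial.** Condition on the centered Gaussian noise in the demonstrations, which is independent of $\psi$. The entries of $G$ have degree at most two in $\alpha(x)$. With $n:=3^L$, the vector $x^n\theta_\Theta$ is thus a polynomial in $x$ of degree at most $2n$.

Let $P(x)$ and $Q(x)$ be its components along $(1,1,0,\dots,0)^\top/\sqrt2$ and $(-1,1,0,\dots,0)^\top/\sqrt2$. In this basis, $v=(\cos\psi,\sin\psi)$. If $P$ and $Q$ both vanish identically, the excess error is at least $c$ for every $\psi$. Otherwise, define

$$W(\psi):=P(\sin\psi)\sin\psi-Q(\sin\psi)\cos\psi.$$

This is a trigonometric polynomial of degree at most $2n+1$. Whenever $\psi\in I_1$ and $W(\psi)\ne0$, we have $\sin^2\angle(\theta_\Theta,v)\ge W^2/(P^2+Q^2)$. Moreover,

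$$W(\psi)+W(\pi-\psi)=2P\sin\psi,\qquad W(\pi-\psi)-W(\psi)=2Q\cos\psi.$$

Hence $W\not\equiv0$, and $P^2+Q^2\le C\|W\|_\infty^2$ on $I_1$, where the supremum is over the whole circle.

**Anti-concentration.** The Turán–Nazarov inequality (Nazarov, 1994) provides an absolute constant $A$ such that $\|W\|_\infty\le A^{\deg W}\sup_E|W|$ for every measurable $E\subset[0,2\pi]$ of measure at least $1/20$. It follows that $|W|>\frac12A^{-(2n+1)}\|W\|_\infty$ on at least half of $I_1$. On that set, the excess error is at least $\exp(-C3^L)$. Averaging over the noise proves part (a). ∎

### E.2 Demonstrations

Let $\Sigma=I$ and $\mu=(\rho+1)u$, with $u$ uniform on the unit sphere. The robust Bayes error is $\Phi(-1)$. The perturbation $-y\rho u$ turns the class distributions into $\mathcal N(\pm u,I)$, whose standard Bayes error is also $\Phi(-1)$.

The difference of these two densities is $2e^{-1/2}\sinh(u^\top x)$ times the standard normal density. Since $|\sinh w|\ge|w|$, every predictor $g$ satisfies

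$$\operatorname{Ex}_\nu(g)\ge\frac{e^{-1/2}}2\,\mathbb E_{x\sim\mathcal N(0,I)}\big[|u^\top x|-\operatorname{sgn}(g(x))\,u^\top x\big].$$

Average over the posterior of $u$. The conditional expected excess error is then at least $c(1-A)$, where $A$ is the norm of the posterior mean.

Put $\beta:=(\rho+1)N\|\hat\mu\|$ and $w:=u^\top\hat\mu/\|\hat\mu\|$. The posterior density of $w$ is proportional to $(1-w^2)^{(d-3)/2}e^{\beta w}$ on $(-1,1)$, and its mean is $A$. Integrating the derivative of $(1-w^2)^{(d-1)/2}e^{\beta w}$ gives

$$(d-1)A=\beta\,\mathbb E[1-w^2\mid\hat\mu]\le2\beta(1-A).$$

Thus $1-A\ge(d-1)/(d-1+2\beta)$. Since $\mathbb E\beta\le C(N+\sqrt{Nd})\le C(N+d)$, Jensen's inequality proves part (b). ∎
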